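\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\tuple}[1]{\langle #1 \rangle}

\title{Phaseless Polynomial Interpolation Modulo a Small Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przyby{\l}ek and Siedlecki \cite{ps26} have proved that, for a fixed $k$, all rational polynomials of degree at most $n$ with prescribed absolute values at $2n+1-k$ points can be listed in polynomial time. Their proof rests on Gr\"obner bases and on LLL factorisation. We give an elementary proof: the missing signs can be read modulo a small prime $p$, where only $p^k$ cases have to be tried. As complements, we show that (1) with one adaptive choice, $n+2$ points suffice for polynomial-time reconstruction, (2) their NP-completeness theorem for $n+2$ non-adaptive points has a short proof, (3) by a recent result in coding theory, its announced extension to $(1+c)n+2$ points fails for $c>0$, unless $\mathrm{P}=\mathrm{NP}$.
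\end{abstract}

\section{Introduction}

In phase retrieval one has to recover an object from measurements whose signs, or phases, have been lost. When the object is a polynomial $q$ of degree at most $n$ and the measurements are the numbers $|q(x_i)|$, the task is called phaseless polynomial interpolation. Over the rationals it can be solved by trying all $2^{n+1}$ choices of signs at $n+1$ nodes. The question is how many further nodes are needed to avoid this search.

Przyby{\l}ek and Siedlecki observed in \cite{ps20} that $2n+1$ nodes are enough: one interpolates $q^2$ and extracts the square root. In \cite{ps26} they went below this threshold. Their main algorithmic result, \cite[Theorem 2]{ps26}, says that for a fixed $k$ all polynomials that fit $2n+1-k$ absolute values can be found in polynomial time. The data then determine $q^2$ only up to $k$ rational parameters. They express the condition of being a square as a system of polynomial equations in these parameters and show that the system is zero-dimensional. They then eliminate variables with Gr\"obner bases and find rational roots with the algorithm of \cite{lll}.

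Our main contribution is a proof of this theorem (Theorem~\ref{t:main}) in which the system is never formed. We reduce the data modulo a prime $p$ of polynomial \emph{magnitude}. The $k$ parameters now have only $p^k$ possible values, and we try them all. So small a prime cannot hold the coefficients of $q$, but it does not have to. The only information missing from the input is one sign per node, and it is enough that $p$ distinguishes each non-zero value from its negative. The proof uses nothing beyond Lagrange interpolation and Chebyshev's estimate for primes.

The ingredients are not ours. Squaring and the recursion for the square root come from \cite{ps20}, and the $k$-parameter family comes from \cite{ps26}; we rederive both. Working modulo a prime that avoids finitely many bad divisors is a standard device of computer algebra \cite{gg}. What we add is the observation that, for this problem, a single small prime loses no information and makes exhaustive search affordable. The problem is also a case of list recovery of Reed--Solomon codes, with lists $\{y_i,-y_i\}$. The general algorithms of that area \cite{gs,bcpzz,jer} need multivariate interpolation with multiplicities followed by root finding, and our proof of Theorem~\ref{t:main} uses none of them.

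We also revisit the other complexity results of \cite{ps26}. The theorem on the adaptive choice of a node and the NP-completeness theorem for $n+2$ evaluations receive short proofs. NP-completeness is further asserted in \cite{ps26} for $(1+c)n+2$ evaluations with $0<c<1$. We do not prove this assertion. On the contrary, our reduction modulo $p$, combined with a theorem of Jeronimo \cite{jer}, shows that it would imply $\mathrm{P}=\mathrm{NP}$.

Section 2 fixes the notation. Section 3 proves the main theorem and then treats adaptation. Section 4 is devoted to hardness.

\section{Setting}

As in \cite{ps26}, we work with Turing machines, and rational numbers are written in binary as reduced fractions. We write $\Q_n[x]$ for the rational polynomials of degree at most $n$, and $\F_p$ for the field of residues modulo a prime $p$.

An \emph{instance} consists of a number $n$ and of $m\geq n+1$ rational points
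$$\tuple{x_0,y_0},\tuple{x_1,y_1},\dotsc,\tuple{x_{m-1},y_{m-1}}$$
with distinct nodes $x_i$ and with $y_i\geq 0$. Its bit-size is denoted by $s$, so that $m\leq s$. A \emph{solution} is a polynomial $q\in\Q_n[x]$ such that $|q(x_i)|=y_i$ for all $i$. By Lagrange's formula, every solution is one of the polynomials
\begin{equation}\label{e:lagrange}
L_b=\sum_{i=0}^{n} b_i y_i \ell_i, \qquad\text{where}\quad b\in\{-1,1\}^{n+1},\quad \ell_i(x)=\prod_{\substack{j=0\\ j\neq i}}^{n}\frac{x-x_j}{x_i-x_j}.
\end{equation}
Given $b$, one can compute $L_b$ and test whether it is a solution in time polynomial in $s$.

The rationals with denominator not divisible by $p$ form a ring, and reduction modulo $p$ is a homomorphism $a\mapsto\bar a$ from this ring onto $\F_p$. Polynomials are reduced coefficientwise.

\section{Polynomial-time phaseless interpolation}

Call a prime $p$ \emph{good} for an instance if it is odd and divides neither the numerator nor the denominator of any non-zero number among $x_i$, $y_i$ and $x_i-x_j$. For a good prime the residues $\bar x_i$ are pairwise distinct, and $\bar y_i\neq-\bar y_i$ whenever $y_i\neq0$.

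A \emph{modular solution} is a polynomial $r\in\F_p[x]$ of degree at most $n$ such that $r(\bar x_i)=\pm\bar y_i$ for all $i$. Its \emph{lift} is the rational polynomial $L_b$, where $b_i=1$ if $r(\bar x_i)=\bar y_i$, and $b_i=-1$ otherwise.

\begin{lemma}[Passing to a small prime]\label{l:prime}
Every instance has a good prime $p=O(s^3\log s)$, which can be found in polynomial time. For any good prime, every solution is the lift of a modular solution.
\end{lemma}
\begin{proof}
The definition of a good prime involves $O(s^2)$ non-zero integers of $O(s)$ bits, and each of them has $O(s)$ prime divisors. Hence one of the first $O(s^3)$ primes is good. By Chebyshev's estimate the $N$-th prime is $O(N\log N)$ \cite[Theorem 9]{hw}. This gives the bound, and $p$ is found by testing $3,5,7,\dotsc$ with trial division.

Let $q$ be a solution. By (\ref{e:lagrange}), its coefficients have denominators not divisible by $p$. So $\bar q$ is defined, and it is a modular solution. Let $L_b$ be its lift and let $0\leq i\leq n$. If $q(x_i)=y_i$, then $b_i=1$. Otherwise $q(x_i)=-y_i\neq0$, so $\bar q(\bar x_i)=-\bar y_i\neq\bar y_i$ and $b_i=-1$. In both cases $q(x_i)=b_iy_i$, and therefore $q=L_b$.
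\end{proof}

\begin{lemma}[Exhaustive search]\label{l:search}
Let $m=2n+1-k$ with $k\geq0$, and let $p$ be a good prime. All modular solutions can be listed in time $p^k(p+s)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $P\in\F_p[x]$ be the polynomial of degree less than $m$ with $P(\bar x_i)=\bar y_i^2$ for all $i$, and let $W=\prod_{i=0}^{m-1}(x-\bar x_i)$. If $r$ is a modular solution, then $r^2-P$ has degree at most $2n$ and vanishes at every $\bar x_i$. Thus
$$r^2=P+CW\qquad\text{for some } C\in\F_p[x] \text{ with } \deg C<k.$$
We go through all $p^k$ polynomials $C$ and find the square roots of $f=P+CW=\sum_j f_jx^j$ by comparing coefficients. If $f=0$ the only root is $0$, and if $\deg f$ is odd there is none. If $\deg f=2d$, a root $a_0+a_1x+\dots+a_dx^d$ must satisfy
$$a_d^2=f_{2d},\qquad a_j=\frac{1}{2a_d}\Bigl(f_{d+j}-\sum_{j<i<d}a_ia_{d+j-i}\Bigr)\quad\text{for } j=d-1,\dots,0.$$
So we try every non-zero residue $a_d$, compute the remaining coefficients, and keep the result if its square is $f$. The roots obtained in this way are exactly the modular solutions.
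\end{proof}

\begin{example}[Quadratic polynomials on four nodes]
Let $n=2$ and $k=1$, with nodes $0,1,2,3$ and absolute values $3,1,1,3$. The prime $p=5$ is good, and
$$P=4x^2+3x+4,\qquad W=x^4+4x^3+x^2+4x.$$
For $C=2$ and $C=3$ the leading coefficient of $P+CW$ is not a square. Up to a global sign, the other three cases give:
$$
\begin{array}{c|c|c|c}
C & r & r(0),\,r(1),\,r(2) \pmod 5 & \text{lift}\\ \hline
0 & 2x+2 & -3,\,-1,\,1 & 2x-3\\
1 & x^2+2x+3 & 3,\,1,\,1 & x^2-3x+3\\
4 & 2x^2+4x+3 & 3,\,-1,\,-1 & 2x^2-6x+3
\end{array}
$$
Each lift takes the value $3$ at the last node. Hence the solutions are these three polynomials and their negatives.
\end{example}

\begin{theorem}[Polynomial-time reconstruction; Theorem 2 of \cite{ps26}]\label{t:main}
For every fixed integer $k\geq0$ there is a deterministic polynomial-time algorithm which takes $n\geq k$, distinct rationals $x_0,\dots,x_{2n-k}$ and non-negative rationals $y_0,\dots,y_{2n-k}$, and lists all $q\in\Q_n[x]$ with $|q(x_i)|=y_i$ for $0\leq i\leq 2n-k$.
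\end{theorem}
\begin{proof}
Since $n\geq k$, there are $m=2n+1-k\geq n+1$ points. Find a good prime $p$ by Lemma~\ref{l:prime} and list the modular solutions by Lemma~\ref{l:search}. Compute their lifts and output those that are solutions. By Lemma~\ref{l:prime} no solution is missed. The running time is $p^k(p+s)^{O(1)}$ with $p=O(s^3\log s)$, which is polynomial in $s$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}[On the number of solutions]
The number of cases that we try depends on the bit-size, whereas \cite[Lemma 4]{ps26} bounds the number of solutions by $O(n^k)$. This bound, too, needs no elimination. It is clear for $k=0$, and Plotkin's classical argument \cite{plotkin} gives at most $2^{k+1}(n-k+1)$ solutions for every $k$.

Indeed, assign to each solution its vector of signs at the $2n+1-k$ nodes, counting zero as positive. The vectors of distinct solutions agree in at most $n$ positions. Suppose that $N\geq1$ solutions share their first $k$ signs, and let $u_1,\dots,u_N$ be the vectors of their remaining $d=2(n-k)+1$ signs. Any two of these agree in at most $n-k$ positions, so their inner product is at most $-1$. Hence $0\leq\|u_1+\dots+u_N\|^2\leq Nd-N(N-1)$, that is, $N\leq 2(n-k+1)$.
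\end{remark}

In \cite[Theorem 4]{ps26} it is shown that after $n+1$ evaluations one can compute, in polynomial time, a node that makes the solution unique up to sign. That node is a large integer. The classical Kronecker substitution shows that such a node also makes the reconstruction immediate.

\begin{theorem}[Reconstruction with a single adaptation]\label{t:adapt}
Given distinct rational nodes $x_0,\dots,x_n$ and the values $y_i=|q(x_i)|$ of an unknown $q\in\Q_n[x]$, one can compute in polynomial time a further node $t$ such that, from $|q(t)|$, the polynomial $q$ is recovered up to sign in polynomial time.
\end{theorem}
\begin{proof}
Let $D$ be the product of the denominators of all coefficients of $y_0\ell_0,\dots,y_n\ell_n$. Let $B$ be the sum of the absolute values of all coefficients of $Dy_0\ell_0,\dots,Dy_n\ell_n$. Both numbers are computable in polynomial time. By (\ref{e:lagrange}), the coefficients of $Dq$ are integers in $[-B,B]$. Let $t$ be the least integer greater than $2B$ and than all $x_i$. Then $D|q(t)|=g(t)$ for $g=Dq$ or $g=-Dq$. The constant term $g_0$ of $g$ is the only integer in $[-B,B]$ congruent to $g(t)$ modulo $t$. Passing to $(g(t)-g_0)/t$ and repeating yields all coefficients of $g$.
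\end{proof}

\section{The case of $(1+c)n$ points}

We begin with the hardness theorem \cite[Theorem 5]{ps26}, stated as a decision problem. It concerns $n+2$ prescribed nodes \emph{in total}, at $\lfloor cn\rfloor$ of which the evaluation is exact. As in \cite{ps26}, we reduce from the Partition Problem by means of barycentric weights. A closely related hardness result for real phase retrieval in dimension $M$ from $M+1$ measurements is due to Fickus, Mixon, Nelson and Wang \cite{fmnw}. We make explicit the tacit assumption that the prescribed data can be computed efficiently.

\begin{theorem}[Retrieval from $n+2$ evaluations is NP-complete]\label{t:npc}
Fix a rational $0\leq c<1$ and rational sequences $x_0,x_1,\dots$ and $v_0,v_1,\dots$ whose $i$-th terms are computable in time polynomial in $i$, with the $x_i$ distinct. Write $k=\lfloor cn\rfloor$. Given $n$ and non-negative rationals $y_k,\dots,y_{n+1}$, it is NP-complete to decide whether some $q\in\Q_n[x]$ satisfies $q(x_i)=v_i$ for $i<k$ and $|q(x_i)|=y_i$ for $k\leq i\leq n+1$.
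\end{theorem}
\begin{proof}
The signs form a certificate, so the problem is in NP. Put $w_i=\prod_{j\neq i}(x_i-x_j)^{-1}$, where $0\leq i,j\leq n+1$. Numbers $z_0,\dots,z_{n+1}$ are the values at $x_0,\dots,x_{n+1}$ of a polynomial in $\Q_n[x]$ if and only if $\sum_i w_iz_i=0$, because this sum is the coefficient of $x^{n+1}$ in their Lagrange interpolant.

The Partition Problem, which is NP-complete \cite{karp}, asks whether $h$ given non-negative integers can be signed so that their sum is zero. Choose $n=O(h)$ with $n-k+1\geq h$, and pad the integers with zeros to a list $t_k,\dots,t_n$. Set
$$S=\sum_{i<k}w_iv_i,\qquad y_{n+1}=\frac{|S|}{|w_{n+1}|},\qquad y_i=\frac{(2|S|+1)\,t_i}{|w_i|}\quad\text{for } k\leq i\leq n.$$
These numbers are computable in polynomial time. A polynomial $q$ exists if and only if
$$S+b_{n+1}|S|+(2|S|+1)\sum_{i=k}^{n}b_it_i=0$$
for some signs $b_i$. The first two terms together have absolute value at most $2|S|$, so the equation forces the integer $\sum_{i=k}^n b_it_i$ to vanish. Conversely, if this integer vanishes, we choose $b_{n+1}$ so as to cancel $S$.
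\end{proof}

In the abstract and in Theorem 6 of \cite{ps26}, hardness is asserted for about $(1+c)n+2$ evaluations in total. For $c=0$ this is Theorem~\ref{t:npc}. For $c>0$ it does not follow, because the reduction supplies values at only $n+2$ nodes. In fact the problem is then tractable. To see this we use the following special case of a theorem from the preprint of Jeronimo \cite{jer}, which builds on the work of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{bcpzz}.

\begin{quote}
\emph{List recovery.} Fix $\gamma>0$. Let $m$ be sufficiently large, let $p\geq m$ be a prime and let $1\leq K\leq(1-\gamma)m$. Given distinct $\alpha_0,\dots,\alpha_{m-1}\in\F_p$ and sets $S_i\subseteq\F_p$ of size at most two, a deterministic algorithm lists in time $p^{O_\gamma(1)}$ all $r\in\F_p[x]$ of degree less than $K$ such that $r(\alpha_i)\in S_i$ for every $i$.
\end{quote}

\begin{theorem}[Retrieval from $(1+c)n$ points with $c>0$]\label{t:linear}
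For every fixed $c>0$, all solutions of an instance with $m\geq(1+c)n$ points can be listed in polynomial time.
\end{theorem}
\begin{proof}
Put $\gamma=c/(2+2c)$, so that $n\leq(1-2\gamma)m$. If $m$ is below a constant depending on $c$, we try all signs in (\ref{e:lagrange}). Otherwise $n+1\leq(1-\gamma)m$. Take the good prime $p$ from Lemma~\ref{l:prime}; it satisfies $p\geq m$, because the $\bar x_i$ are distinct. List recovery with $K=n+1$, $\alpha_i=\bar x_i$ and $S_i=\{\bar y_i,-\bar y_i\}$ finds all modular solutions in time polynomial in $s$. We lift and test them as in Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
Exact evaluations can be replaced by their absolute values and checked at the end. Thus, with or without exact evaluations, retrieval from $(1+c)n+2$ points is not NP-hard for any fixed $c>0$, unless $\mathrm{P}=\mathrm{NP}$. Only this remark and Theorem~\ref{t:linear} depend on \cite{jer}.
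\end{remark}

\end{document}
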